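# Universal Penalties in Differentiable Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable structure learning replaces the edge count of a directed acyclic graph (DAG) with a continuous penalty. Known guarantees for recovering the Markov equivalence class tune the shape of this penalty to the unknown distribution. We ask when one penalty, fixed in advance, works for every faithful Gaussian distribution, and we answer this for every family of DAGs. For trees, every concave penalty works on standardized data, including $\ell_1$. With two parents per node, every continuous penalty fails on an open set of models whose edge weights are bounded away from zero. In general, a universal penalty exists if and only if every chain of nested models in the family has a common causal ordering. Over all DAGs on $p$ nodes, the best continuous penalty inflates the number of edges by a worst-case factor of $(1+o(1))(p/2)^{2/3}$.

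## 1 Introduction

A Gaussian distribution has one DAG representation for each ordering of its variables, and all of them have the same likelihood. A score-based method therefore depends on its penalty to choose among them. In differentiable structure learning (Zheng et al., 2018), one solves

$$\min_{B,\Omega}\ \ell(B,\Omega;\Sigma)+\lambda\,\rho(B,\Omega;\Sigma)\quad\text{subject to}\quad h(B)=0. \tag{1}$$

Here $\ell$ is the negative log-likelihood, $\Sigma$ is a population or sample covariance matrix, $h(B)=0$ encodes acyclicity, and the penalty $\rho$ is continuous.

The $\ell_1$ penalty can select the wrong graph even with infinite data (Jin et al., 2024). Deng et al. (2024) showed that the quasi-MCP penalty, which is flat beyond a width $\delta$, selects exactly the sparsest representations when $\lambda$ and $\delta$ are small. Their proof takes $\delta<\tau$, where $\tau$ is the smallest nonzero coefficient magnitude in any of the $p!$ representations. This number is unknown and can be tiny for simple models. A standardized Markov chain with adjacent correlations $r>0$ has $\tau\le r^{p-1}$, as one sees by ordering its endpoints first.

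It is natural to ask whether the quantifiers can be exchanged: *can the penalty be chosen before the distribution?* We call such a penalty universal.

**Contributions.** We determine which families of DAGs admit a universal penalty, and how much is lost when none exists.

1. (Section 4.1) For trees, every concave penalty is universal after standardization (Theorem 1), and (1) consistently recovers the Markov equivalence class (Theorem 2). This covers $\ell_1$ and quasi-MCP with any $\delta$.
2. (Section 4.2) For in-degree two, no continuous penalty is universal, even if it is nonseparable or data-dependent and all true edge weights exceed $1/5$ in magnitude (Theorem 3, Corollary 1).
3. (Sections 4.3–4.4) For any family, we give an exact formula for the best achievable edge inflation (Theorem 4). We evaluate it asymptotically for the family of all DAGs (Theorem 5).
4. (Section 5) We extend the first two results to non-Gaussian trees and to general continuous scores, respectively.

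## 2 Related work

Aragam and Zhou (2015) and Deng et al. (2024) select sparsest DAGs with concave penalties in a regime where the penalty effectively counts edges. The recent finite-sample theory of Deng, Lee and Aragam (2026) covers generalized linear models and also requires $\delta<\tau$. For the $\ell_0$ penalty, van de Geer and Bühlmann (2013) impose a beta-min condition on every ordering.

Guarantees for $\ell_1$ are available when the ordering is known (Shojaie and Michailidis, 2010) or the noise variances are equal (Champion et al., 2015). The three-node counterexample of Jin et al. (2024) uses unstandardized variables, and sensitivity to scale is well documented (Loh and Bühlmann, 2014; Reisach et al., 2021). Trees can be learned by restricting the search to trees (Chow and Liu, 1968), whereas (1) searches over all DAGs. We know of no earlier proof that it recovers trees with the $\ell_1$ penalty, unknown ordering and arbitrary variances.

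Our negative results build on two known ideas. Kočka, Bouckaert and Studený (2001, Remark 6.1) observed that nested DAG models need not share an ordering. Kelly and Mayo-Wilson (2010) perturbed distributions along chains of nested models to show that consistent methods can be forced to reverse an edge repeatedly as the sample grows. We use the same perturbation device, together with upper semicontinuity of minimizers (Berge, 1963). What is new is that chains are the *only* obstruction to a universal penalty, along with the sharp size of this obstruction and its occurrence with strong edges and bounded degree. Evans (2020) gives a different geometric obstruction, which concerns convex model selection.

## 3 Preliminaries

**Gaussian models.** A parameter $\theta=(B,\Omega)$ consists of a matrix $B$ whose support $G(B)$ is a DAG on $[p]$, and $\Omega=\mathrm{diag}(\omega_j^2)\succ0$. The structural equation model (SEM) $X=B^\top X+N$, with $N\sim\mathcal N(0,\Omega)$, has covariance $\Sigma_f(\theta)=(I-B)^{-\top}\Omega(I-B)^{-1}$. We say that $\theta$ is a parameter *on* $G$ if $G(B)\subseteq G$. For positive definite $\Sigma$, let

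$$\ell(\theta;\Sigma)=\frac12\sum_{j}\Big[\log\omega_j^2+\frac{(e_j-B_j)^\top\Sigma\,(e_j-B_j)}{\omega_j^2}\Big],\qquad \mathcal E(\Sigma)=\{\theta:\Sigma_f(\theta)=\Sigma\},$$

where $B_j$ is the $j$th column of $B$. For a set $\mathcal B$ of parameters, $\mathcal G(\mathcal B)$ is the set of their graphs.

**Graphs.** Write $|G|$ for the number of edges of $G$, $\mathcal M(G)$ for its Markov equivalence class, and $\mathcal I(G)$ for its set of d-separations $(i,j\mid S)$. A covariance is *Markov* to $G$ if the corresponding partial correlations vanish, and *faithful* to $G$ if in addition no others do.

Write $G\preceq H$ if $\mathcal I(H)\subseteq\mathcal I(G)$. A *chain* is a nonempty set of pairwise comparable DAGs. For an ordering $\pi$, the DAG $G_\pi$ contains $i\to j$ when $i$ precedes $j$ and the other predecessors of $j$ do not d-separate them in $G$. Thus $G\preceq H$ implies $G_\pi\subseteq H_\pi$.

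A *directed forest* is a DAG of in-degree at most one. A *polyforest* is a DAG whose skeleton is a forest.

We use four standard facts.

- **(F1)** For each $\pi$, exactly one element $\theta_\pi(\Sigma)=(B_\pi,\Omega_\pi)$ of $\mathcal E(\Sigma)$ has $\pi$ as a topological sort. It is obtained by regressing each variable on its predecessors, so it is continuous in $\Sigma$ (Aragam and Zhou, 2015).
- **(F2)** If $\Sigma$ is faithful to $G$, then $G(B_\pi)=G_\pi$. If $\pi$ sorts $G$, then $G_\pi=G$. Always $|G_\pi|\ge|G|$, with equality if and only if $G_\pi\in\mathcal M(G)$ (Raskutti and Uhler, 2018).
- **(F3)** The covariances Markov to $G$ are those generated by parameters on $G$. Lebesgue-almost every such parameter is faithful to $G$ (Spirtes et al., 2000).
- **(F4)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

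**Penalties.** A *continuous penalty* is any jointly continuous function $\rho(\theta;\Sigma)\ge0$. The second argument allows standardization and continuous data-driven tuning.

For $\lambda>0$, let $\mathcal O_\lambda(\Sigma)$ be the set of global minimizers of (1). For $\lambda=0$, define

$$\mathcal O_0(\Sigma)=\operatorname*{arg\,min}_{\theta\in\mathcal E(\Sigma)}\rho(\theta;\Sigma).$$

All limit points of the estimator as $n\to\infty$ and $\lambda\to0$ lie in this set (Lemma 1).

**Definition 1.** A penalty is *universal* for a family $\mathcal F$ of DAGs on $[p]$ if $\mathcal G(\mathcal O_0(\Sigma))\subseteq\mathcal M(G)$ whenever $G\in\mathcal F$ and $\Sigma$ is faithful to $G$.

As in Deng et al. (2024), every global minimizer must be correct, so a tie with a wrong graph counts as a failure.

## 4 Linear Gaussian SEMs: When one penalty suffices

All proofs are in Appendix B.

### 4.1 Recovering trees with any concave penalty

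A *concave penalty function* is a continuous concave $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi\not\equiv0$. Such a function is nondecreasing, subadditive and positive on $(0,\infty)$, and $\phi(t)/t$ is nonincreasing. Examples are $\phi(t)=t$ and the quasi-MCP function, which equals $t-t^2/(2\delta)$ for $t\le\delta$ and $\delta/2$ thereafter.

Applying $\phi$ to each coefficient on standardized data amounts to using

$$\rho_\phi(\theta;\Sigma)=\sum_{i\ne j}\phi\Big(|B_{ij}|\sqrt{\Sigma_{ii}/\Sigma_{jj}}\Big).$$

**Theorem 1.** *Let $\Sigma$ be the correlation matrix of an SEM with nonzero weights on a directed forest $G$. For every concave penalty function $\phi$ and every ordering $\pi$,*

$$\sum_{i\ne j}\phi\big(|(B_\pi)_{ij}|\big)\ \ge\ \sum_{i\to j\in G}\phi(|\Sigma_{ij}|), \tag{2}$$

*with equality if and only if $G(B_\pi)\in\mathcal M(G)$. In particular, $\rho_\phi$ is universal for directed forests.*

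A wrong ordering can shrink many true edges while adding very small false ones, so (2) does not follow from an edgewise comparison. The proof differentiates $\log\det\Sigma$, which is the same for all orderings, in a direction adapted to $\phi$. This splits the right side of (2) into one term per regression, and each term is at most the penalty paid by that regression.

The inequality yields exact recovery, with no thresholding.

**Theorem 2.** *In the setting of Theorem 1, use the penalty $\rho_\phi$. There is $\eta>0$ such that*

$$\mathcal G(\mathcal O_\lambda(\Sigma'))=\mathcal M(G)$$

*for all $0<\lambda\le\eta$ and all correlation matrices $\Sigma'$ with $\|\Sigma'-\Sigma\|\le\eta\lambda$. Consequently, on $n$ standardized i.i.d. samples, this equality holds with probability tending to one if $\lambda\in(0,\eta]$ is fixed, or if $\lambda\to0$ and $\sqrt n\,\lambda\to\infty$.*

Only the overall strength $\lambda$ must be small, and the shape of the penalty is unrestricted. Neither standardization nor the restriction on in-degree can be dropped.

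**Proposition 1.** *Let $\phi$ be any concave penalty function.*

*(a) For every $p\ge3$, there is a covariance faithful to a directed tree at which the unstandardized penalty $\sum\phi(|B_{ij}|)$ is minimized over $\mathcal E(\Sigma)$ only by a complete DAG.*

*(b) For some $p$, the penalty $\rho_\phi$ is not universal for polyforests.*

### 4.2 An obstruction at in-degree two

Proposition 1 leaves room for more elaborate penalties. To exclude them all, fix $m\ge3$ and consider two DAGs on the $p=2m+2$ nodes $s,t,u_1,v_1,\dots,u_m,v_m$. Both contain $s\to u_1\leftarrow t$ and $u_1\to v_1$. For $1\le k<m$:

- the *ladder* $L$ also contains $u_k\to u_{k+1}\to v_{k+1}\to v_k$;
- the *second-order chain* $K$ also contains $u_k\to v_{k+1}\leftarrow v_k$ and $u_k\to u_{k+1}\leftarrow v_{k+1}$.

Both have in-degree two and fewer than $2p$ edges, and $\mathcal M(L)=\{L\}$. Recovering the ladder at even one covariance forces an error on the second-order chain.

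**Theorem 3.** *Let $\rho$ be a continuous penalty. Suppose that $\mathcal G(\mathcal O_{\lambda^*}(\Sigma^*))=\{L\}$ for some $\lambda^*\ge0$ and some $\Sigma^*$ Markov to $L$. Then $\Sigma^*=\Sigma_f(\theta^*)$ for a parameter $\theta^*$ on $K$. Moreover, for all $(\lambda,\Sigma)$ near $(\lambda^*,\Sigma^*)$, every subgraph $F$ of a graph in $\mathcal G(\mathcal O_\lambda(\Sigma))$ satisfies*

$$F\notin\mathcal M(K),\qquad\text{and}\qquad K\preceq F\ \Longrightarrow\ |F|\ge\binom m2 .$$

This applies to every faithful model on $K$ near $\theta^*$, and to its sample covariance with probability tending to one. The output either asserts a false independence or has quadratically many edges. Since the conclusion covers subgraphs, pruning cannot repair it.

Call a parameter on $G$ *regular* if every edge of $G$ has weight of magnitude in $(1/5,1)$ and every noise variance lies in $(1/2,2)$.

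**Corollary 1.** *For every continuous penalty and every $\lambda\ge0$, there are $G\in\{L,K\}$ and a nonempty open set of regular parameters $\theta^0$ on $G$ such that $\mathcal G(\mathcal O_\lambda(\Sigma_f(\theta^0)))\not\subseteq\mathcal M(G)$. In particular, no continuous penalty is universal for DAGs of in-degree at most two on these nodes.*

*If $\rho$ does not depend on $\Sigma$, the set can be chosen so that each of its points fails for all sufficiently small $\lambda$.*

**Remark 1.** This does not contradict Deng et al. (2024), who choose $\delta$ after the distribution, and it does not exclude sequences $\delta_n\to0$. The failing models on $K$ have strong edges, but they lie near a model that is unfaithful to $K$.

### 4.3 Characterizing universality

Let $\mathcal F$ be a family of DAGs on $[p]$. We omit the empty graph, for which $\mathcal E(\Sigma)$ is a singleton. Define

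$$R(\mathcal F)=\max_{\text{chains }\mathcal C\subseteq\mathcal F}\ \min_\pi\ \max_{G\in\mathcal C}\frac{|G_\pi|}{|G|}.$$

The *inflation* of a penalty on $\mathcal F$ is the largest value of $|G(B)|/|G|$ over all $G\in\mathcal F$, all $\Sigma$ faithful to $G$, and all $(B,\Omega)\in\mathcal O_0(\Sigma)$. By (F2), a penalty is universal exactly when its inflation is one.

**Theorem 4.** *The least inflation of a continuous penalty on $\mathcal F$ equals $R(\mathcal F)$. It is attained by a $C^\infty$ penalty that depends only on $\theta$.*

*In particular, $\mathcal F$ has a universal continuous penalty if and only if, for every chain $\mathcal C\subseteq\mathcal F$, a single ordering sorts a member of $\mathcal M(G)$ for each $G\in\mathcal C$.*

Thus smoothness costs nothing beyond continuity, and dependence on the data does not reduce inflation. The penalty in the proof can have exponentially many terms and is not proposed as an algorithm.

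### 4.4 The price of continuity

Let $R_p$ be the value of $R$ for the family of all nonempty DAGs on $p\ge2$ nodes.

**Theorem 5.**

*(a) Polyforests have a universal $C^\infty$ penalty for every $p$.*

*(b) $R_p=1$ if and only if $p\le3$.*

*(c) $R_p=(1+o(1))(p/2)^{2/3}$ as $p\to\infty$.*

For comparison, the discontinuous $\ell_0$ penalty has inflation one, and every unstandardized concave penalty has inflation at least $p/2$ by Proposition 1(a). Unlike Corollary 1, the lower bound in (c) allows arbitrarily weak edges.

## 5 General models and scores

The positive result depends only on correlations, and the obstruction depends only on the behaviour of minimizers under limits. Both therefore extend.

**Corollary 2.** *Let $X$ have finite positive variances and be Markov to a directed forest $G$. Suppose that for each edge $i\to j$, $\mathbb E[X_j\mid X_i]$ is affine and $0<|\mathrm{corr}(X_i,X_j)|<1$. Then for every concave penalty function and all sufficiently small $\lambda>0$, the minimizers of (1) on standardized samples have exactly the graphs in $\mathcal M(G)$, with probability tending to one.*

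The conditional means are automatically affine for binary variables.

**Corollary 3.** *Let $\Psi$ be a compact metric space, let $\psi\mapsto B(\psi)$ be a continuous map into matrices with acyclic support, and let $s(\psi;\Sigma)$ be jointly continuous. Then Theorem 3 holds with the minimizers of $s(\cdot\,;\Sigma)$ in place of $\mathcal O_\lambda(\Sigma)$.*

This includes continuous population scores of neural SEMs with bounded weights, evaluated on Gaussian data. Changing the loss or enlarging the model in this way does not remove the obstruction.

## 6 Conclusion

Whether a penalty can be fixed in advance depends only on how the models in the family are nested. After standardization, every concave penalty is universal for trees. No concave penalty works for all polyforests, although a smooth nonseparable one does. At in-degree two, no continuous penalty is universal.

Our statistical statements concern global minimizers at fixed $p$. We have not quantified the constant $\eta$ in Theorem 2. A bound independent of $p$ for bounded-degree trees would be a natural next step.

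## Appendix A: Preliminary Technical Results

The first lemma is a version of Berge's maximum theorem that includes $\lambda=0$.

**Lemma 1.** *For a continuous penalty, the sets $\mathcal O_\lambda(\Sigma)$ are nonempty and have the following properties.*

*(a) If $\lambda_k\to\lambda\ge0$, $\Sigma_k\to\Sigma\succ0$ and $\theta_k\in\mathcal O_{\lambda_k}(\Sigma_k)$, then a subsequence of $\theta_k$ converges to an element of $\mathcal O_\lambda(\Sigma)$.*

*(b) For all $(\lambda,\Sigma)$ near a given $(\lambda^*,\Sigma^*)$, each graph in $\mathcal G(\mathcal O_\lambda(\Sigma))$ contains a graph in $\mathcal G(\mathcal O_{\lambda^*}(\Sigma^*))$.*

The second lemma is the main step toward Theorem 1. Let $T$ be a tree with edge parameters $r_e\in(0,1)$. Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma_{ij}$ is the product of the $r_e$ along the path from $i$ to $j$. Fix constants $w_e>0$, and define

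$$D=\sum_e w_e\,\frac{1-r_e^2}{2}\,\frac{\partial}{\partial r_e},\qquad W_{ij}=\max_{e\in\mathrm{path}(i,j)}w_e .$$

**Lemma 2.** *For $j\notin S$, write $\mathbb E[X_j\mid X_S]=\sum_{i\in S}\beta_iX_i$ and $\mathrm{Var}(X_j\mid X_S)=1-q$. Then $0\le\beta_i\le\Sigma_{ij}$, and*

$$\frac{Dq}{1-q}\le\sum_{i\in S}W_{ij}\beta_i. \tag{3}$$

*Inequality (3) is strict if $\beta_i>0$ for some $i$ not adjacent to $j$ in $T$.*

The last lemma collects the properties of the graphs in Section 4.2.

**Lemma 3.**

*(a) $\mathcal M(L)=\{L\}$, and every covariance Markov to $L$ is Markov to $K$.*

*(b) If $\pi$ sorts $L$, then $K_\pi$ joins every pair among $u_1,\dots,u_m$.*

*(c) Some covariance has regular parameters on both $L$ and $K$.*

## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 1

Different components are independent, so regression coefficients between them vanish. We may therefore assume that the skeleton is a tree $T$. Correlations multiply along its paths. Changing the signs of variables makes every edge correlation $r_e$ positive and preserves the magnitudes of all coefficients.

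Fix $\pi$, write $B=B_\pi$, and let $1-q_j$ be the variance of $X_j$ given its predecessors. Identically in $r$,

$$\sum_j\log(1-q_j)=\log\det\Sigma=\sum_e\log(1-r_e^2).$$

Set $w_e=\phi(r_e)/r_e$ at the given value of $r$, and hold these numbers constant. Applying $-D$ to the identity and using Lemma 2 gives

$$\sum_e\phi(r_e)=\sum_ew_er_e=\sum_j\frac{Dq_j}{1-q_j}\le\sum_{i\ne j}W_{ij}B_{ij}.$$

For every edge $e$ on the path from $i$ to $j$, we have $0\le B_{ij}\le\Sigma_{ij}\le r_e$. Since $\phi(t)/t$ is nonincreasing, $w_eB_{ij}\le\phi(B_{ij})$. Hence $W_{ij}B_{ij}\le\phi(B_{ij})$, which proves (2).

Suppose equality holds. By the strictness in Lemma 2, every edge of $G(B)$ lies in $T$. No edge of $T$ is missing, since its endpoints would then be disconnected and uncorrelated. There is no v-structure, since two parents of a node in a polyforest are uncorrelated, whereas all entries of $\Sigma$ are positive. By (F4), $G(B)\in\mathcal M(G)$.

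Conversely, a member of $\mathcal M(G)$ has skeleton $T$ and in-degree at most one. Its coefficients are therefore the $r_e$, and equality holds. ∎

### B.2 Proof of Theorem 2

Suppose that no $\eta$ gives the inclusion $\subseteq$. Then there are $\lambda_k\to0$, correlation matrices $\Sigma_k$ with $\|\Sigma_k-\Sigma\|=o(\lambda_k)$, and minimizers $\theta_k$ whose graphs lie outside $\mathcal M(G)$.

By Lemma 1(a) and Theorem 1, we may pass to a subsequence converging to a parameter in $\mathcal E(\Sigma)$ with graph $G^*\in\mathcal M(G)$. We may also assume that all $\theta_k$ have the same graph, which strictly contains $G^*$.

Choose a node $j$ with a nonempty set $P$ of extra parents. By acyclicity, none of them is a descendant of $j$ in $G^*$. Suppressing the index $k$, put $t=\sum_{i\in P}|B_{ij}|$. Then $t>0$ and $t\to0$.

First suppose that $j$ has a parent $u$ in $G^*$. Keep $\Omega$ fixed, set the coefficients from $P$ to $j$ to zero, and add $\sum_{i\in P}B_{ij}\Sigma_{iu}$ to $B_{uj}$. The old residual equals the new one minus

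$$\sum_{i\in P}B_{ij}(X_i-\Sigma_{iu}X_u).$$

Under $\Sigma$, this sum is uncorrelated with $X_u$ and with the noise of $j$ in $G^*$, and hence with the new residual. So the residual variance under $\Sigma$ does not increase. The column changes by $O(t)$ and the parameters converge. Therefore $\ell(\cdot\,;\Sigma_k)$ increases by at most $O(t\|\Sigma_k-\Sigma\|)=o(\lambda_kt)$.

Let $c=\max_{i\ne u}|\Sigma_{iu}|<1$ and $b=|B_{uj}|$. Eventually $t\le\min(b,1)$. By subadditivity, the deleted coefficients cost at least $\phi(t)$. The cost of the remaining coefficient rises by at most

$$\phi(b+ct)-\phi(b)\le ct\,\phi(b)/b\le c\,\phi(t).$$

Thus the penalty term falls by at least $\lambda_k(1-c)\phi(t)\ge\lambda_k(1-c)\phi(1)t$. This contradicts optimality for large $k$.

If $j$ has no parent in $G^*$, then $X_j$ is uncorrelated with $X_P$. Setting the column to zero gives the same contradiction, with $c=0$.

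For the reverse inclusion, take any minimizer. Its graph lies in $\mathcal M(G)$, so after optimizing $\Omega$ its score is

$$\frac p2+\sum_{i\to j}\Big[\tfrac12\log(1-2B_{ij}\Sigma'_{ij}+B_{ij}^2)+\lambda\phi(|B_{ij}|)\Big].$$

This value is unchanged when the same edge weights are placed on any other member of $\mathcal M(G)$. The statistical claims follow because the sample correlation matrix has error $O_P(n^{-1/2})$. ∎

### B.3 Proof of Proposition 1

(a) Take a faithful model on the star with edges $p\to i$ for $i<p$. For $\pi=(1,\dots,p)$, the graph $G_\pi$ is complete. Replacing each $X_j$ by $\varepsilon^jX_j$ multiplies every $B_{ij}$ by $\varepsilon^{j-i}$. As $\varepsilon\to0$, the penalty of $B_\pi$ tends to zero. By (F1), every other element of $\mathcal E(\Sigma)$ has a nonzero entry with $i>j$, so its penalty is eventually at least $\phi(1)$.

(b) Let $X_1,\dots,X_m,X_x$ be independent standard Gaussians, and set

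$$X_y=c\sum_{i\le m}X_i+N_y,\qquad X_z=aX_x+\tfrac12X_y+N_z .$$

Take $c=2^{-k}$ and $m=4^{k-1}$ with $k\ge2$, and take $0<a<\sqrt3/2$. Choose the noise variances to make all marginal variances one. Every edge lies in a v-structure, so the equivalence class is a singleton. Its penalty is $m\phi(c)+\phi(a)+\phi(1/2)$.

In the ordering $(1,\dots,m,x,z,y)$, node $z$ has coefficient $c/2$ on each $X_i$ and $a$ on $X_x$. As $a\uparrow\sqrt3/2$, the noise $N_z$ vanishes while the covariance of the predecessors of $y$ stays nonsingular. So the coefficients of $y$ tend to $2$ on $X_z$, $-\sqrt3$ on $X_x$, and zero elsewhere. The penalty of this ordering minus the true penalty therefore tends to

$$\phi(2)+\phi(\sqrt3)-\phi(1/2)-4^{k-1}\big[\phi(2^{-k})-\phi(2^{-k-1})\big].$$

The last term is unbounded in $k$. Otherwise, telescoping would give $\phi(2^{-k})=O(4^{-k})$, contradicting $\phi(t)\ge t\phi(1)$ on $[0,1]$. So the difference is negative for suitable $k$ and $a$. By continuity and (F3), it remains negative at a nearby faithful parameter. ∎

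### B.4 Proof of Theorem 3

The parameter $\theta^*$ exists by Lemma 3(a) and (F3). By Lemma 1(b), the graph of every minimizer near $(\lambda^*,\Sigma^*)$ contains $L$. A topological sort $\pi$ of that graph sorts both $L$ and $F$.

If $K\preceq F$, then $K_\pi\subseteq F_\pi=F$. By Lemma 3(b), $F$ joins all $\binom m2$ pairs among the $u_i$. Since $u_1$ and $u_3$ are not adjacent in $K$, this also excludes $F\in\mathcal M(K)$. ∎

### B.5 Proof of Theorem 4

**Lower bound.** Fix a continuous penalty and a chain $G^1\preceq\dots\preceq G^k$ attaining $R(\mathcal F)$. Choose $\Sigma^1$ faithful to $G^1$. Inductively, $\Sigma^i$ is Markov to $G^{i+1}$. By (F3), we can choose $\Sigma^{i+1}$ faithful to $G^{i+1}$ within the neighbourhood of $\Sigma^i$ given by Lemma 1(b) at $\lambda=0$.

Start from any element of $\mathcal O_0(\Sigma^k)$ and work backwards. This gives $(B^i,\Omega^i)\in\mathcal O_0(\Sigma^i)$ with

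$$G(B^1)\subseteq\dots\subseteq G(B^k).$$

A topological sort $\pi$ of the last graph sorts all of them. By (F1) and (F2), $G(B^i)=G^i_\pi$ for every $i$. The inflation is therefore at least $\max_i|G^i_\pi|/|G^i|\ge R(\mathcal F)$.

**Upper bound.** For a triple $a=(i,j\mid S)$, let $z_a(\Sigma)$ be the squared partial correlation. Let $\chi(x)=e^{-1/x}$ for $x>0$, and $\chi(x)=0$ otherwise. For $G\in\mathcal F$, put $\Pi_G=\{\pi:|G_\pi|\le R(\mathcal F)|G|\}$ and

$$c_G(\Sigma)=\prod_{a\in\mathcal I(G),\ b\notin\mathcal I(G)}\chi\big(z_b(\Sigma)-z_a(\Sigma)\big),\qquad d_G(B)=\prod_{\pi\in\Pi_G}\ \sum_{i\text{ after }j\text{ in }\pi}B_{ij}^2 ,$$

where an empty product equals one. Note that $d_G(B)=0$ exactly when some $\pi\in\Pi_G$ sorts $G(B)$. Define the smooth nonnegative penalty

$$\rho(\theta)=\sum_{G\in\mathcal F}c_G(\Sigma_f(\theta))\,d_G(B).$$

Let $\Sigma$ be faithful to $G^0\in\mathcal F$, and set $\mathcal C=\{G\in\mathcal F:c_G(\Sigma)>0\}$. Faithfulness gives $G^0\in\mathcal C$. The set $\mathcal C$ is a chain. Indeed, if $G,H\in\mathcal C$ were incomparable, then $a\in\mathcal I(G)\setminus\mathcal I(H)$ and $b\in\mathcal I(H)\setminus\mathcal I(G)$ would give $z_a<z_b<z_a$.

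By the definition of $R(\mathcal F)$, some $\pi$ lies in $\Pi_G$ for all $G\in\mathcal C$. Then $\rho(\theta_\pi(\Sigma))=0$. Every $(B,\Omega)\in\mathcal O_0(\Sigma)$ therefore has zero penalty, and so $d_{G^0}(B)=0$. By (F1) and (F2), $G(B)=G^0_\sigma$ for some $\sigma\in\Pi_{G^0}$. Thus $|G(B)|\le R(\mathcal F)|G^0|$.

The last assertion of the theorem follows because, by (F2), $|G_\pi|=|G|$ exactly when $\pi$ sorts a member of $\mathcal M(G)$. ∎

### B.6 Proof of Theorem 5

We use two observations. First, $G_\pi$ never joins different components of $G$. Second, if the non-isolated nodes of $G$ form a clique in $H$, then $G\preceq H$, because all complete DAGs on a given set are equivalent.

**(a)** Let $H$ be a largest element of a chain of polyforests, and let $\pi$ sort $H$. For each $G$ in the chain, $G_\pi\subseteq H_\pi=H$. So $G_\pi$ is a polyforest whose edges stay within components of $G$, which gives $|G_\pi|\le|G|$. Now apply Theorem 4.

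**(b)** For $p\le3$, every ordering has $|G_\pi|=|G|$ unless $G$ has exactly two edges. A two-edge DAG on three nodes has exactly one d-separation, so comparable two-edge DAGs are equivalent. Every chain therefore has a common ordering.

For $p\ge4$, we use an edge reversal of the kind constructed by Kelly and Mayo-Wilson (2010). Let $G$ be $1\to3\leftarrow2$. Let $H$ have the edges $3\to1$, $3\to2$, $1\to2$ and $4\to1$. Then $G\preceq H$. The v-structure of $G$ puts 1 before 3, while the v-structure $3\to1\leftarrow4$ of $H$ puts 3 before 1. Hence $R_p>1$.

**(c), upper bound.** Put $\kappa=(p/2)^{2/3}$, so that $p^2=4\kappa^3$, and let $M=\lfloor2\kappa^2\rfloor$. Use as a penalty the elementary symmetric polynomial of degree $M+1$ in the $B_{ij}^2$. It vanishes exactly when $|G(B)|\le M$.

Let the true graph have $s$ edges. If $s>M$, the edge ratio is at most $(p^2/2)/(2\kappa^2)=\kappa$. If $s\le M$, each minimizer has at most $M$ edges. It also has at most $\binom{s+1}2$ edges, since a component with $s'$ edges has at most $s'+1$ nodes. The ratio is then at most

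$$\min\{2\kappa^2/s,\ (s+1)/2\}\le\kappa+\tfrac12 .$$

By Theorem 4, $R_p\le\kappa+\frac12$.

**(c), lower bound.** Fix $\varepsilon\in(0,1)$, and choose an integer $d$ with $(1-\varepsilon)^d\le\varepsilon/2$. Split the nodes into a centre $c$, a set $S$ of size $m=\lceil2\kappa\rceil$, and the remainder $U$.

For large $p$, there are sets $P_u\subseteq S$ for $u\in U$, each of size at most $d$, with the following property:

> Every $S'\subseteq S$ with $|S'|\ge\varepsilon m$ meets $P_u$ for at least $(1-\varepsilon)|U|$ nodes $u$.

To see this, form each $P_u$ from $d$ independent uniform draws. A fixed $S'$ misses $P_u$ with probability at most $\varepsilon/2$. By Hoeffding's inequality and a union bound, the property fails with probability at most $2^m e^{-\varepsilon^2|U|/2}$. This tends to zero because $m=o(p)$.

Let $G$ consist of the edges from $c$ to $S$. Let $H$ consist of a complete DAG on $S$, the edges from $P_u$ to $u$ for each $u\in U$, and the edges from $S\cup U$ to $c$. Then $G\preceq H$, $|G|=m$, and

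$$|H|\le\binom{m+1}2+(d+1)p=(2+o(1))\kappa^2 .$$

Fix any ordering $\pi$, and let $S'$ be the set of nodes of $S$ that follow $c$.

*Case 1: $|S'|<\varepsilon m$.* Any two nodes of $S\setminus S'$ are adjacent in $G_\pi$, because the path through $c$ is open. Hence $|G_\pi|/|G|\ge((1-\varepsilon)^2-o(1))\kappa$.

*Case 2: $|S'|\ge\varepsilon m$.* Let $U'$ be the set of nodes of $U$ with a parent in $S'$, so that $|U'|\ge(1-\varepsilon)|U|$. Take $u$ before $u'$ in $U'$, and condition on the other predecessors of $u'$.

- If $c$ precedes $u'$, the path $u\to c\leftarrow u'$ is open.
- Otherwise, no node of $S'$ precedes $u'$. Choose parents of $u$ and $u'$ in $S'$. They are equal or adjacent, and the resulting path from $u$ to $u'$ has no collider, so it is open.

Thus $U'$ is a clique in $H_\pi$, and

$$\frac{|H_\pi|}{|H|}\ge\frac{((1-\varepsilon)^2-o(1))\,p^2/2}{2\kappa^2}=\big((1-\varepsilon)^2-o(1)\big)\kappa .$$

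The chain $\{G,H\}$ gives $\liminf R_p/\kappa\ge(1-\varepsilon)^2$. Letting $\varepsilon\to0$ finishes the proof. ∎

### B.7 Proof of Lemma 1

Let $\mu_i$ be the eigenvalues of $\Sigma\,\Sigma_f(\theta)^{-1}$. Then

$$\Delta(\theta;\Sigma):=\ell(\theta;\Sigma)-\tfrac12\log\det\Sigma-\tfrac p2=\tfrac12\sum_i(\mu_i-1-\log\mu_i).$$

This is nonnegative and vanishes exactly on $\mathcal E(\Sigma)$. If $\Delta$ is bounded and $\Sigma$ stays in a compact set of positive definite matrices, then so does $\Sigma_f(\theta)$. By (F1), $\theta$ then stays in a compact set of parameters. Since $\rho\ge0$ is continuous, minimizers exist.

(a) For every $\pi$, comparison with $\theta_\pi(\Sigma_k)$ gives

$$\Delta(\theta_k;\Sigma_k)\le\lambda_k\,\rho(\theta_\pi(\Sigma_k);\Sigma_k),\qquad \rho(\theta_k;\Sigma_k)\le\rho(\theta_\pi(\Sigma_k);\Sigma_k).$$

Both inequalities also hold when $\lambda_k=0$. The first gives a convergent subsequence. If $\lambda=0$, passing to the limit in both shows that the limit lies in $\mathcal O_0(\Sigma)$. If $\lambda>0$, pass to the limit in the optimality inequality against any fixed parameter.

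(b) Otherwise there is a sequence of counterexamples with $(\lambda_k,\Sigma_k)\to(\lambda^*,\Sigma^*)$. By (a), a subsequence of the minimizers converges to an element of $\mathcal O_{\lambda^*}(\Sigma^*)$. Each nonzero entry of the limit is eventually nonzero along that subsequence, a contradiction. ∎

### B.8 Proof of Lemma 2

We use induction on the number of nodes of $T$. The case $S=\emptyset$, which includes the one-node tree, is trivial.

For each neighbour $k$ of $j$, let $T_k$ be the component of $T-j$ containing $k$, and put $S_k=S\cap T_k$. Let $\beta^{(k)}$ and $q_k$ describe the regression of $X_j$ on $X_{S_k}$ alone.

**Step 1: one branch.** We prove the claims for a nonempty $S_k$. Write $r$ and $w$ for the constants on the edge $\{j,k\}$.

If $k\in S$, the regression is $rX_k$. Then $q_k=r^2$ and $Dq_k/(1-q_k)=wr$, so (3) holds with equality.

If $k\notin S$, write $\mathbb E[X_k\mid X_{S_k}]=\sum_i\gamma_iX_i$, and let $x\in(0,1)$ be its standard deviation. The Markov property gives

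$$\beta^{(k)}=r\gamma,\qquad q_k=r^2x^2 .$$

By induction in $T_k$, we have $0\le\gamma_i\le\Sigma_{ik}$, and so $0\le\beta^{(k)}_i\le\Sigma_{ij}$.

Put $A=\sum_iW_{ij}\gamma_i$. Since $W_{ik}\le W_{ij}$, induction also gives $D(x^2)\le(1-x^2)A$. The variables have unit variance, so the triangle inequality gives $x\le\sum_i\gamma_i$. As $w\le W_{ij}$, it follows that $0<wx\le A$. Therefore

$$\begin{aligned}Dq_k&=wr(1-r^2)x^2+r^2D(x^2)\\&\le rA\big[(1-r^2)x+r(1-x^2)\big]=rA(r+x)(1-rx).\end{aligned}$$

Dividing by $1-q_k=(1+rx)(1-rx)$ yields

$$\frac{Dq_k}{1-q_k}\le rA\,\frac{r+x}{1+rx}<rA=\sum_{i\in S_k}W_{ij}\beta_i^{(k)}.$$

The strict inequality holds because $(1-r)(1-x)>0$.

**Step 2: combining branches.** The vectors $X_{S_k}$ are independent given $X_j$. As functions of $x_j$, the densities therefore satisfy

$$f(x_j\mid x_S)\propto f(x_j)\prod_k\frac{f(x_j\mid x_{S_k})}{f(x_j)}.$$

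Comparing the quadratic and linear terms in the exponents gives

$$\frac1{1-q}=1+\sum_k\Big(\frac1{1-q_k}-1\Big),\qquad \frac{\beta_i}{1-q}=\frac{\beta_i^{(k)}}{1-q_k}\quad(i\in S_k).$$

Since $q\ge q_k$, we get $0\le\beta_i\le\beta^{(k)}_i\le\Sigma_{ij}$. Applying $D$ to the first identity and using Step 1 gives

$$\frac{Dq}{(1-q)^2}=\sum_k\frac{Dq_k}{(1-q_k)^2}\le\sum_k\sum_{i\in S_k}\frac{W_{ij}\beta_i^{(k)}}{1-q_k}=\frac1{1-q}\sum_{i\in S}W_{ij}\beta_i .$$

This is (3). If a non-neighbour of $j$ has $\beta_i>0$, its branch has $k\notin S$, so the inequality is strict. ∎

### B.9 Proof of Lemma 3

(a) The v-structures $s\to u_1\leftarrow t$ and $u_k\to v_k\leftarrow v_{k+1}$ fix all edges of $L$ except those on the path $u_1\to\dots\to u_m\to v_m$. The first reversed edge on this path would create a new v-structure. Thus $\mathcal M(L)=\{L\}$.

Sort $K$ as $s,t,u_1,v_1,v_2,u_2,\dots,v_m,u_m$. It suffices to show that, under $L$, each node is independent of its other predecessors given its parents in $K$. We have $X_s\perp X_t$, and there is nothing to check for $u_1$.

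For the remaining nodes we use separation in the moral graph of $L$, which implies conditional independence. There, $u_1$ separates $\{s,t\}$ from all other nodes. The edges between levels $k$ and $k+1$ are $u_ku_{k+1}$, $v_kv_{k+1}$ and $u_kv_{k+1}$, and no edge skips a level. Each of these three edges meets both $\{u_k,v_k\}$ and $\{u_k,v_{k+1}\}$. These two sets therefore give the required separations for $v_{k+1}$ and $u_{k+1}$, respectively.

(b) In a topological sort of $L$, every $u_i$ precedes every $v_k$. For $i<k$, the path $u_i\to v_{i+1}\to\dots\to v_k\to u_k$ in $K$ is therefore open given the other predecessors of $u_k$.

(c) On $L$, take unit noise variances, weight $-1/2$ on each edge $v_{k+1}\to v_k$, and weight $1/2$ elsewhere. Write

$$\mathbb E[X_{v_k}\mid X_{u_k}]=g_kX_{u_k},\qquad a_k=\mathrm{Var}(X_{v_k}\mid X_{u_k}),\qquad b_k=\mathrm{Var}(X_{v_{k+1}}\mid X_{u_k}).$$

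Then $g_m=1/2$, $a_m=1$, and

$$b_k=g_{k+1}^2+a_{k+1},\qquad g_k=\tfrac12-\tfrac14g_{k+1},\qquad a_k=1+\tfrac14b_k .$$

Backward induction gives $g_k\in[\frac38,\frac12]$, $a_k\in[1,\frac32]$ and $b_k\in[1,\frac74]$. On $K$, the equations for $s,t,u_1$ are unchanged. Gaussian conditioning gives the others:

| Node | Parents | Weights | Noise variance |
|---|---|---|---|
| $v_1$ | $u_1$ | $g_1$ | $a_1$ |
| $v_{k+1}$ | $u_k,\ v_k$ | $\dfrac{2g_{k+1}+b_k}{4+b_k},\ \ \dfrac{-2b_k}{4+b_k}$ | $\dfrac{4b_k}{4+b_k}$ |
| $u_{k+1}$ | $u_k,\ v_{k+1}$ | $\dfrac{a_{k+1}}{2b_k},\ \ \dfrac{g_{k+1}}{b_k}$ | $\dfrac{a_{k+1}}{b_k}$ |

All weights have magnitude in $[\frac3{14},\frac{14}{23}]$ and all variances lie in $[\frac45,\frac32]$. Both parameters are therefore regular. ∎

### B.10 Proofs of the corollaries

**Corollary 1.** By Lemma 3 and (F1), there is a nonempty open set $U$ of regular parameters on $L$ whose representations on $K$ are also regular. If recovery fails everywhere on $U$, take $G=L$. Otherwise Theorem 3 applies at some point of $U$, and recovery fails on a neighbourhood of a regular parameter on $K$. By (F3), either set contains faithful parameters, so the case $\lambda=0$ excludes universality.

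For the last claim, use the set obtained at $\lambda=0$. If $G=K$, Theorem 3 already covers all small $\lambda$.

If $G=L$, suppose that recovery succeeds at some $\theta^0\in U$ along a positive sequence $\lambda\to0$. The minimizers $\hat\theta$ then have graph $L$. By Lemma 1(a) and (F1) they converge to $\theta^0$, so they eventually lie in $U$. Then $\mathcal O_0(\Sigma_f(\hat\theta))$ contains a parameter whose graph is not $L$. This parameter has the same likelihood as $\hat\theta$ and no larger penalty. It is therefore also a minimizer, a contradiction. ∎

**Corollary 2.** By the Markov property, each residual $X_j-\mathbb E[X_j\mid X_{\mathrm{pa}(j)}]$ is uncorrelated with all nondescendants of $j$. So the correlation matrix of $X$ is that of a linear SEM on $G$ with nonzero weights. The sample correlation matrix converges to it by the law of large numbers, and the deterministic part of Theorem 2 applies. ∎

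**Corollary 3.** If $\Sigma_k\to\Sigma^*$, compactness and continuity give a subsequence of minimizers converging to a minimizer at $\Sigma^*$. Continuity of $B(\psi)$ then gives the conclusion of Lemma 1(b). This is the only property of minimizers used in the proof of Theorem 3. ∎
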